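# A SHORT CONVERGENCE PROOF FOR A PREDICTOR–CORRECTOR SMOOTHING NEWTON METHOD IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Chen proposed a predictor–corrector smoothing Newton method for semidefinite programming (SDP). We give a short, self-contained proof of their global and local convergence theorems. The global theorem assumes a strictly feasible pair and a small initial smoothing parameter. The local theorem assumes that the neighborhood is wide enough and that Clarke's generalized Jacobian at an accumulation point is nonsingular. Under these local assumptions we obtain a quadratic rate, where a superlinear one was stated. The proof uses neither strict complementarity nor semismoothness. Its main step is the solution of one singular Lyapunov equation.

*Mathematics subject classification*: primary 90C22.

*Keywords and phrases*: semidefinite programming, smoothing Newton method, Fischer–Burmeister function, Lyapunov equation, quadratic convergence.

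## 1. Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$, we study the semidefinite program

$$(P)\qquad \min\ \langle C,X\rangle\quad\text{subject to}\quad \langle A_i,X\rangle\ge b_i\ \ (1\le i\le m),\quad X\succeq0,$$

together with its dual

$$(D)\qquad \max\ b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA_i\preceq C,\quad y\ge0 .$$

A smoothing Newton method writes the optimality conditions as an equation $H(T)=0$. One of the unknowns is a parameter $\mu$, and $H$ is smooth where $\mu>0$. Wu and Chen [15] proposed such a method for $(P)$ and $(D)$, based on the Fischer–Burmeister function. Their main results are global convergence and local superlinear convergence [15, Theorems 9 and 10].

The difficulty in the local analysis is that $H$ need not be differentiable at a solution. Earlier work deals with this in two ways. The first is to assume strict complementarity, which restores differentiability, as in Chen and Tseng [4] and Kanzow and Nagel [6]. The local proof in [15] ends with a reference to [6], although strict complementarity is not among its hypotheses. The second is to use semismoothness, following Qi and Sun [10]; see, for example, [1, 3, 8, 9]. For the Fischer–Burmeister function and its smoothing, strong semismoothness is a theorem of Sun and Sun [12, 13]. They reduce it, through the singular value decomposition, to the theory of nonsmooth functions of symmetric matrices [11]. Semismoothness can also be deduced from semialgebraic geometry [2].

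We show that none of this is needed for the method of [15]. For any zero $T^*$ of $H$, a few lines of matrix algebra give

$$\|H(T)-\nabla H(T)(T-T^*)\|\le c\,\frac{\|T-T^*\|^3}{\mu}\qquad(\mu>0).$$

This bound is weaker than strong semismoothness, because it degenerates when $\mu$ is much smaller than $\|T-T^*\|$. However, near a zero with nonsingular generalized Jacobian the iterates satisfy $\|T-T^*\|=O(\mu)$, so the right-hand side is $O(\mu^2)$. This yields the local theorem of [15], with a quadratic rate and a weaker condition on the width of the neighborhood. We know of no earlier use of this bound. The other ingredients are standard. We credit them where they occur and prove them in full, using only calculus and linear algebra.

Our notation is as follows. We put $N=n+m$ and write $S^N$ for the symmetric $N\times N$ matrices. The inner product of matrices is $\langle X,Z\rangle=\operatorname{tr}(X^TZ)$, and $\min[X]$ is the least eigenvalue of a symmetric matrix $X$. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector, a matrix or a tuple of these, and the operator norm of a linear map between such spaces. For $R\in S^N$, the Lyapunov operator $L_R[X]=RX+XR$ is self-adjoint on $S^N$. In an orthonormal eigenbasis of $R$, with eigenvalues $r_i$, it multiplies the $(i,j)$ entry by $r_i+r_j$.

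## 2. The optimality conditions as an equation

Let $S_B\subset S^N$ be the space of block diagonal matrices $W=\operatorname{diag}(\overline W,w_1,\dots,w_m)$ with $\overline W\in S^n$. Define $G:S_B\to S_B$ by

$$G(W)=\operatorname{diag}\Big(C-\sum_{i=1}^m w_iA_i,\ \langle A_1,\overline W\rangle-b_1,\ \dots,\ \langle A_m,\overline W\rangle-b_m\Big).$$

This map is affine. Its linear part $G_0$ satisfies

$$\langle U,G_0U\rangle=-\sum_i u_i\langle A_i,\overline U\rangle+\sum_i u_i\langle A_i,\overline U\rangle=0\qquad(U\in S_B).\tag{1}$$

With $W=\operatorname{diag}(X,y_1,\dots,y_m)$, the optimality conditions for $(P)$ and $(D)$ read $W\succeq0$, $G(W)\succeq0$, $WG(W)=0$.

For $Y=(W,D)\in S_B\times S_B$, $\mu\in\mathbb R$ and $T=(Y,\mu)$, put

$$R=R(T)=(W^2+D^2+2\mu^2I)^{1/2},\qquad \phi=\phi(T)=W+D-R,$$

$$H(T)=\big(\phi(T),\ G(W)-D,\ \mu\big).$$

Since $\phi(W,D,0)=0$ if and only if $W\succeq0$, $D\succeq0$ and $WD=0$ (see [14]), the zeros of $H$ correspond to the solutions of the optimality conditions. For $\beta>1$, the method works in the neighborhood

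$$\mathcal N(\beta)=\{T:\ \mu>0,\ \|H(T)\|\le\beta\mu\}.$$

The definition of $R$ gives

$$\|Rx\|^2=\|Wx\|^2+\|Dx\|^2+2\mu^2\|x\|^2\qquad(x\in\mathbb R^N).\tag{2}$$

If $\mu>0$, then $R\succeq\mu I$, so $L_R$ is invertible and $\|L_R^{-1}\|\le1/(2\mu)$. The inverse function theorem, applied to $R\mapsto R^2$, shows that $R$ and $H$ are infinitely differentiable where $\mu>0$, with

$$L_R\big[\nabla R(T)(U,V,\tau)\big]=L_W[U]+L_D[V]+4\mu\tau I.\tag{3}$$

**LEMMA 1.** *The maps $R$ and $H$ are globally Lipschitz continuous, with a common constant $\ell$.*

PROOF. Let $\mu>0$ and $X\in S^N$. By (2), and since $\langle RX,XR\rangle=\|R^{1/2}XR^{1/2}\|^2\ge0$,

$$\|L_W[X]\|\le2\|WX\|\le2\|RX\|\le2\|L_R[X]\|.$$

Hence $L_WL_R^{-1}$ and its adjoint $L_R^{-1}L_W$ have norm at most $2$. The same holds for $D$, and $\|\mu L_R^{-1}\|\le1/2$. By (3), $\nabla R$ is bounded where $\mu>0$. As $R$ is continuous and even in $\mu$, it is Lipschitz continuous. Apart from the term $-R$, the map $H$ is affine. □

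We write $\partial H(T^*)$ for Clarke's generalized Jacobian, the convex hull of all limits of $\nabla H(T)$ as $T\to T^*$ through points of differentiability. By Lemma 1 it is a compact convex set.

## 3. Invertibility, boundedness and two estimates near a solution

The first three lemmas are known in substance from [4, 6, 7, 14]. They rest on one identity.

**LEMMA 2.** *Let $\mu>0$, $E=R-W$ and $F=R-D$. Then $E\succ0$, $F\succ0$ and*

$$EF+FE=\phi^2+2\mu^2I.\tag{4}$$

PROOF. If $Ex=-\lambda x$ with $\lambda\ge0$ and $x\ne0$, then $\|Wx\|=\|(R+\lambda I)x\|\ge\|Rx\|$, contrary to (2). So $E\succ0$, and likewise $F\succ0$. Expanding the products gives $EF+FE-\phi^2=R^2-W^2-D^2=2\mu^2I$. □

**LEMMA 3.** *If $\mu>0$, then $\nabla H(T)$ is invertible.*

PROOF. Suppose that $\nabla H(T)(U,V,\tau)=0$. Then $\tau=0$ and $V=G_0U$, and (3) gives $L_E[U]+L_F[V]=0$. Take the inner product of this equation with $X=L_F^{-1}[U]$. Since $\langle X,L_F[V]\rangle=\langle U,V\rangle=0$ by (1), we get

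$$0=\langle L_E[X],L_F[X]\rangle=2\|E^{1/2}XF^{1/2}\|^2+\operatorname{tr}\big(X(EF+FE)X\big)\ge2\mu^2\|X\|^2 .$$

Thus $X=0$, and so $U=V=0$. □

The proof in [15] quotes [6, Lemma 4.2(d)] at this point. By the corrigendum [7], that lemma needs the additional hypothesis $EF+FE\succeq0$, which (4) supplies.

**LEMMA 4.** *Let $\mu_0>0$, and suppose that some $\widetilde W\in S_B$ satisfies*

$$\beta\mu_0<\lambda:=\min\{\min[\widetilde W],\ \min[G(\widetilde W)]\}.\tag{5}$$

*Then the set of $T\in\mathcal N(\beta)$ with $D=G(W)$ and $\mu\le\mu_0$ is bounded.*

PROOF. On this set $\|\phi\|\le\beta\mu_0$. Put $\widetilde D=G(\widetilde W)$. By (1), $\langle W-\widetilde W,D-\widetilde D\rangle=0$. Substituting $W=F+\phi$ and $D=E+\phi$, we obtain

$$\langle E,\widetilde W-\phi\rangle+\langle F,\widetilde D-\phi\rangle=\langle E,F\rangle+\langle\widetilde W-\phi,\widetilde D-\phi\rangle .$$

The left-hand side is at least $(\lambda-\beta\mu_0)\operatorname{tr}(E+F)$. The right-hand side is bounded, because $2\langle E,F\rangle=\|\phi\|^2+2N\mu^2$ by (4). Hence the positive definite matrices $E$ and $F$ are bounded, and so are $W$ and $D$. □

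The next lemma takes the place of semismoothness. Separating the kernel of a singular matrix in order to expand its square root is a familiar device; see [14]. Here only the vanishing of one block is needed.

**LEMMA 5.** *Let $H(T^*)=0$. There is a constant $c$ such that, for all $T$ with $\mu>0$,*

$$\|H(T)-\nabla H(T)(T-T^*)\|\le c\,\|T-T^*\|^3/\mu .$$

PROOF. Write $T^*=(W^*,D^*,0)$, $R^*=R(T^*)$ and $e=\|T-T^*\|$, and note that $e\ge\mu$. Since $H$ is affine apart from the term $-R$, the left-hand side equals $\|Z\|$, where

$$Z=R-R^*-\nabla R(T)(T-T^*).$$

Apply the identity $L_X[X-X^*]=X^2-(X^*)^2+(X-X^*)^2$ with $X=R,W,D$. Together with (3) and the definition of $R$, it gives

$$L_R[Z]=M:=(R-R^*)^2-(W-W^*)^2-(D-D^*)^2-2\mu^2I .$$

By Lemma 1, $\|M\|\le c_1e^2$ for a constant $c_1$.

By (2), both $W^*$ and $D^*$ vanish on $\ker R^*$. Therefore

$$x^TMz=x^T(R^2-W^2-D^2-2\mu^2I)z=0\qquad(x,z\in\ker R^*).$$

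Take an orthonormal eigenbasis of $R^*$, with eigenvalues $r_i\ge0$, and let $\rho>0$ be a lower bound for the nonzero $r_i$. We have just shown that $M_{ij}=0$ whenever $r_i+r_j=0$. Put $Q_{ij}=0$ for these pairs and $Q_{ij}=M_{ij}/(r_i+r_j)$ for the others. Then $L_{R^*}[Q]=M$ and $\|Q\|\le c_1e^2/\rho$. Consequently

$$Z=L_R^{-1}L_{R^*}[Q]=Q-L_R^{-1}L_{R-R^*}[Q].$$

Since $\|L_R^{-1}\|\le1/(2\mu)$ and $\|L_{R-R^*}\|\le2\ell e$, we conclude that

$$\|Z\|\le\Big(1+\frac{\ell e}{\mu}\Big)\|Q\|\le\frac{(1+\ell)c_1}{\rho}\cdot\frac{e^3}{\mu}.\qquad\square$$

The last lemma of this section is the averaging argument from Clarke's inverse function theorem [5]; compare [10, Proposition 3.1].

**LEMMA 6.** *Let $H(T^*)=0$, and suppose that every element of $\partial H(T^*)$ is invertible. There are a constant $K$ and a ball $\mathcal B$ centered at $T^*$ such that, for all $T\in\mathcal B$ with $\mu>0$,*

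$$\|\nabla H(T)^{-1}\|\le K,\qquad \|T-T^*\|\le K\|H(T)\|.$$

PROOF. As $\partial H(T^*)$ is compact and convex, it has a closed convex neighborhood $\mathcal J$ whose elements have inverses of norm at most some $K$. The gradients $\nabla H(T)$ are bounded, and their cluster values as $T\to T^*$ lie in $\partial H(T^*)$. Hence $\nabla H(T)\in\mathcal J$ for all $T$ with $\mu>0$ in some ball $\mathcal B$ about $T^*$. For such $T$,

$$H(T)=J(T-T^*),\qquad\text{where}\quad J=\int_0^1\nabla H\big(T^*+t(T-T^*)\big)\,dt\in\mathcal J.\qquad\square$$

## 4. The method and its convergence

The following is the algorithm of [15] with stopping tolerance zero. We abbreviate $h(T)=\|H(T)\|$, so that $h(T)\ge\mu$.

**STEP 0.** Fix $\beta>1$ and $\sigma,\alpha_1,\alpha_2\in(0,1)$. Take $T^0\in\mathcal N(\beta)$ with $D^0=G(W^0)$, and set $k=0$.

**STEP 1 (Predictor).** Compute $\Delta T^k=(\Delta Y^k,\Delta\mu_k)$ from

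$$\nabla H(T^k)\Delta T^k=-H(T^k).$$

Let $j_k$ be the least integer $j\ge0$ with $(Y^k+\Delta Y^k,\alpha_1^j\mu_k)\notin\mathcal N(\beta)$. Put

$$\widehat T^k=(\widehat Y^k,\widehat\mu_k)=\begin{cases}T^k,& j_k\le1,\\ (Y^k+\Delta Y^k,\ \alpha_1^{j_k-1}\mu_k),& j_k\ge2.\end{cases}$$

**STEP 2 (Corrector).** Compute $\Delta\widehat T^k$ from

$$\nabla H(\widehat T^k)\Delta\widehat T^k=-H(\widehat T^k)+\big(0,0,h(\widehat T^k)/\beta\big).$$

Let $t_k$ be the largest $t\in\{1,\alpha_2,\alpha_2^2,\dots\}$ for which

$$h(\widehat T^k+t\Delta\widehat T^k)\le\big[1-\sigma(1-1/\beta)t\big]\,h(\widehat T^k).\tag{6}$$

Set $T^{k+1}=\widehat T^k+t_k\Delta\widehat T^k$, increase $k$ by one and return to Step 1.

**REMARK.** (i) If $j_k$ does not exist, then $H(Y^k+\Delta Y^k,0)=0$ by continuity, and we stop at an exact solution. As in [15], the convergence results concern runs that generate an infinite sequence.

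(ii) In both cases of Step 1, the first rejected value $\nu_k=\alpha_1^{j_k}\mu_k$ satisfies

$$h(Y^k+\Delta Y^k,\nu_k)>\beta\nu_k,\qquad \alpha_1\widehat\mu_k\le\nu_k\le\mu_k.\tag{7}$$

The next two lemmas follow the usual line search argument, as in [15].

**LEMMA 7.** (i) *Step 2 is well defined whenever $\widehat\mu_k>0$. The step size $t_k$ is bounded away from zero while $\widehat T^k$ ranges over a compact subset of $\{\mu>0\}$.*

(ii) *All the points $T^k$ and $\widehat T^k$ lie in $\mathcal N(\beta)$ and satisfy $D=G(W)$. Moreover,*

$$\widehat\mu_k/\beta\le\mu_{k+1}\le\widehat\mu_k\le\mu_k.\tag{8}$$

PROOF. (i) On such a compact set, $h$ is bounded away from zero and, by Lemma 3, the direction $\Delta\widehat T^k$ exists and is bounded. Taylor's formula gives, uniformly on the set,

$$h(\widehat T^k+t\Delta\widehat T^k)\le\big[1-(1-1/\beta)t\big]h(\widehat T^k)+O(t^2)\qquad(t\downarrow0).$$

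Since $\sigma<1$, condition (6) holds for all $t$ below a uniform positive threshold.

(ii) Both Newton equations preserve the affine relation $D=G(W)$. If $T^k\in\mathcal N(\beta)$, then $\Delta T^k$ exists by Lemma 3, and by construction $\widehat T^k\in\mathcal N(\beta)$ and $\widehat\mu_k\le\mu_k$. The last component of the corrector equation gives

$$\mu_{k+1}=(1-t_k)\widehat\mu_k+t_kh(\widehat T^k)/\beta .$$

As $h(\widehat T^k)\le\beta\widehat\mu_k$, it follows that $\widehat\mu_k\le h(\widehat T^k)\le\beta\mu_{k+1}\le\beta\widehat\mu_k$. This proves (8). By (6), $h(T^{k+1})\le h(\widehat T^k)\le\beta\mu_{k+1}$, which completes the induction. □

**LEMMA 8.** *If $\{T^k\}$ has an accumulation point, then $\mu_k\to0$ and every accumulation point is a zero of $H$.*

PROOF. By (8), $\mu_k$ decreases to a limit $\mu_\infty$. Suppose that $\mu_\infty>0$. Since $\mu_{k+1}\le\alpha_1\mu_k$ whenever $j_k\ge2$, we have $\widehat T^k=T^k$ for all large $k$. From then on $h(T^k)$ decreases, by (6). Infinitely many $T^k$ lie in one compact subset of $\{\mu>0\}$, and by Lemma 7(i) each of the corresponding steps multiplies $h$ by at most a fixed number less than $1$. Thus $h(T^k)\to0$, which contradicts $h(T^k)\ge\mu_\infty$. Hence $\mu_k\to0$, and $h(T^k)\le\beta\mu_k\to0$. □

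**THEOREM 9.** *Suppose that (5) holds for some $\widetilde W\in S_B$. Then any infinite sequence $\{T^k\}$ generated by the algorithm is bounded, $\mu_k\to0$, and every accumulation point is a zero of $H$.*

PROOF. The sequence is bounded by Lemmas 4 and 7(ii), so Lemma 8 applies. □

**THEOREM 10.** *Let $T^*$ be an accumulation point of an infinite sequence $\{T^k\}$ generated by the algorithm, and suppose that every element of $\partial H(T^*)$ is invertible. Put $d=\dim\ker(W^*+D^*)$. If $\beta^2>1+2d$, then $T^k\to T^*$,*

$$\mu_{k+1}=O(\mu_k^2)\qquad\text{and}\qquad\|T^{k+1}-T^*\|=O(\|T^k-T^*\|^2).$$

PROOF. By Lemma 8, $\mu_k\to0$ and $H(T^*)=0$. Take $K$ and $\mathcal B$ from Lemma 6. If $T^k\in\mathcal B$, then

$$\mu_k\le\|T^k-T^*\|\le K\beta\mu_k.\tag{9}$$

We first show that the iterates stay in $\mathcal B$. Let $T^k\in\mathcal B$, with $k$ so large that $4K\beta\mu_k$ is less than the radius of $\mathcal B$. Since $\Delta\mu_k=-\mu_k$, we have $\|\widehat T^k-T^k\|\le\|\Delta T^k\|\le K\beta\mu_k$, so $\widehat T^k\in\mathcal B$. Then $\|\Delta\widehat T^k\|\le2Kh(\widehat T^k)\le2K\beta\mu_k$. Hence $\|T^{k+1}-T^*\|\le4K\beta\mu_k$, and $T^{k+1}\in\mathcal B$. Because $T^*$ is an accumulation point, (9) therefore holds for all large $k$, and $T^k\to T^*$.

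Now Lemma 5 and (9) give

$$T^k+\Delta T^k-T^*=-\nabla H(T^k)^{-1}\big[H(T^k)-\nabla H(T^k)(T^k-T^*)\big]=O(\mu_k^2).$$

Since $\phi(T^*)=0$, we have $W^*+D^*=R^*$, and so

$$\phi(Y^*,\nu)=R^*-\big((R^*)^2+2\nu^2I\big)^{1/2}.$$

For $\nu>0$ this matrix has $d$ eigenvalues equal to $-\sqrt2\,\nu$, and the others are $O(\nu^2)$. Thus $h(Y^*,\nu)=\gamma\nu+O(\nu^2)$, where $\gamma=\sqrt{1+2d}$. By Lemma 1,

$$h(Y^k+\Delta Y^k,\nu)=\gamma\nu+O(\mu_k^2)\qquad\text{uniformly for }0<\nu\le\mu_k.\tag{10}$$

Taking $\nu=\nu_k$ and using (7), we find that $(\beta-\gamma)\nu_k\le O(\mu_k^2)$. As $\beta>\gamma$,

$$\mu_{k+1}\le\widehat\mu_k\le\nu_k/\alpha_1=O(\mu_k^2).$$

The estimate for $\|T^{k+1}-T^*\|$ follows from (9). □

**REMARK.** (i) These two theorems contain Theorems 9 and 10 of [15]. There, (5) is assumed in both theorems, with $2\beta\mu_0$ in place of $\beta\mu_0$. The local theorem of [15] concludes that $\mu_{k+1}=o(\mu_k)$, and it also assumes $\sqrt{\beta^2-1}>\kappa\sqrt{n+m}$. Here $\kappa$ is the constant of [6, Lemma 3.1], for which $\phi(W,D,0)-\phi(W,D,\mu)\preceq\kappa\mu I$ whenever $\mu>0$. Taking $W=D=0$ shows that $\kappa\ge\sqrt2$. That assumption therefore implies $\beta^2>1+2N\ge1+2d$.

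(ii) The threshold $1+2d$ cannot be lowered. Suppose that $\beta^2<1+2d$ and that the other hypotheses of Theorem 10 hold. The derivation of (10) did not use the condition on $\beta$, and taking $\nu=\mu_k$ there shows that $j_k=0$ for all large $k$. Then $\mu_{k+1}\ge\mu_k/\beta$ by (8), so the convergence is not superlinear. Under strict complementarity $d=0$, and Theorem 10 applies to every $\beta>1$.
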